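# Tight Sample Complexity for Multi-Unit Online Selection using Marginal Value Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $k$ identical units faces $n$ buyers who arrive in sequence with independent values in $[0,1]$. The optimal online policy is easy to compute from the value distributions, but in practice only samples are available. For a single unit, $\Theta(1/\epsilon^2)$ samples per buyer are necessary and sufficient to come within an additive $\epsilon$ of this policy. For several units, general learning bounds grow polynomially with both $n$ and $k$. We show that the minimax regret with $N$ samples per buyer is $\tilde\Theta(1/\sqrt N+\sqrt k/N)$, so the sample complexity is $\tilde\Theta(1/\epsilon^2+\sqrt k/\epsilon)$. Up to logarithms, the number of buyers plays no role, and at high accuracy neither does the number of units. Our algorithm prices between upper and lower bounds on the marginal value of inventory. The width of these bounds adapts to a variance that the algorithm does not know.

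## 1 Introduction

In online selection a seller must decide whether to serve each buyer before seeing those who come later. This is the model behind the $k$-unit prophet inequality and single-leg revenue management (Lee & Hersh, 1993). With known value distributions, dynamic programming gives the optimal policy (Derman et al., 1972). We ask how much data is needed to match it.

For $k=1$, Jin et al. (2024) proved that $\Theta(1/\epsilon^2)$ samples per buyer are necessary and sufficient, regardless of $n$. To our knowledge the question was open for general $k$. Bounds for product distributions (Guo et al., 2021) give $\tilde O(nk^2/\epsilon^2)$ samples once the objective is rescaled. Single-sample prophet inequalities (Azar et al., 2014) give error $O(\sqrt k)$, but comparison with the prophet can go no further, because the optimal online policy can itself be $\Omega(\sqrt k)$ behind the prophet.

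A natural guess is $k/\epsilon^2$. That many samples are needed just to estimate the optimal value, and any of the $k$ sales might be made at a slightly wrong price. We show that far fewer are enough.

Our approach resembles the idea behind the EULER algorithm of Zanette & Brunskill (2019). They enclose the optimal value function between upper and lower bounds whose distance is governed by an unknown variance, and they charge the regret to that distance. We bound marginal values, and we measure the distance in *units of inventory*. The variance that widens the bounds also flattens the value function, and the two effects offset each other. This paper

- gives a polynomial-time posted-price algorithm with regret $\tilde O(1/\sqrt N+\sqrt k/N)$ for arbitrary distributions on $[0,1]$,
- proves a lower bound that matches both terms,
- shows that learning the policy is easier than estimating its value, by a factor of up to $k$ in samples, and
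- derives variance-dependent bounds on the empirical dynamic program that hold jointly for all times and inventory levels.

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 states the results and outlines the analysis, and Section 5 draws their consequences. Section 6 covers earlier work. Complete proofs are in the appendix.

## 2 Preliminaries and Definitions

Buyer $t\in[n]$ has value $v_t\in[0,1]$ with distribution function $F_t$, and $\bar F_t=1-F_t$. The values are independent. After seeing $v_t$, a policy irrevocably chooses $a_t\in\{0,1\}$, subject to $\sum_t a_t\le k\le n$, and it collects $\sum_t a_tv_t$. The learner receives $N$ independent samples from each $F_t$ and outputs a policy. Its **regret** is the expected payoff of the optimal online policy minus its own expected payoff, averaged also over the samples.

We put $L=\ln(nN)$ and $\tau=(nN)^{-2}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O,\tilde\Theta$ also hide powers of $L$. The median of three numbers is written $\operatorname{med}$.

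**Normalization.** For the upper bound we replace every value $v$, sampled or real, by $(1-2\tau)v+\tau U$ with a fresh uniform $U\in[0,1]$. We also let the inventory $x_t=k-\sum_{s<t}a_s$ range over $\mathbb Z$. In exchange we add a terminal payoff $V_{n+1}(x_{n+1})$, where $V_{n+1}(0)=0$ and
$$V_{n+1}(x)-V_{n+1}(x-1)=(1-\tau)\mathbb 1\{x\le0\}+\tau\operatorname{med}\big(0,\tfrac{1-\tau x}{2},1\big).$$
A policy for this model is run in the original one by ignoring all sales after the $k$-th. This adds at most $4n\tau$ to the regret (Lemma 1). We call $x$ *central* if $|x|\le1/(3\tau)$.

**Marginal values.** Let $V_t$ be the optimal value function before buyer $t$, and let $\Delta_t(x)=V_t(x)-V_t(x-1)$. Then
$$V_t(x)=V_{t+1}(x)+\mathbb E(v_t-\Delta_{t+1}(x))_+,\qquad \Delta_t(x)=\mathbb E\operatorname{med}\big(\Delta_{t+1}(x),v_t,\Delta_{t+1}(x-1)\big).\tag{1}$$
Each $\Delta_t$ is nonincreasing, equal to $1$ far to the left and to $0$ far to the right. The optimal policy sells iff $v_t>\Delta_{t+1}(x_t)$. We write $\hat V_t,\hat\Delta_t$ for the solution of (1) under the empirical distributions, with the same terminal payoff.

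The *curvature* and the *span* are
$$d_t(x)=\Delta_t(x)-\Delta_t(x+1),\qquad h^M_t(x)=\Delta_t(x-M)-\Delta_t(x+M).$$

## 3 PULSE

The quantity that controls estimation error is the randomness left in the optimal decisions.

**Definition 1 (Remaining Variance).** Let $q_t(x)=\bar F_t(\Delta_{t+1}(x))$ and $\sigma_t^2(x)=q_t(x)(1-q_t(x))$. Define $\Sigma_t(x)=\mathbb E\sum_{s\ge t}\sigma_s^2(x_s)$, along the optimal policy started from $x_t=x$.

Our algorithm, *Pricing between Upper and Lower Shifted Estimates* (PULSE), bounds $\Delta_{t+1}(x)$ by reading $\hat\Delta_{t+1}$ at inventories $x\pm m$. The right window $m$ depends on $\Sigma_t(x)$, which is unknown. However, a steep marginal value certifies a small variance, so PULSE halves its window whenever it sees one.

> **Algorithm 1: PULSE**
>
> **Input:** the samples and a sufficiently large absolute constant $c_0$. Set $B(m)=Nm^2/(c_0L)$ and $\gamma=c_0\sqrt{L/N}$. Let $m_0$ be the least power of two that is at least $c_0L$. Let $m_1\ge m_0$ be the least power of two with $B(m_1)\ge k$.
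>
> Compute $\hat\Delta$ by (1) and set $m=m_1$. For $t=1,\dots,n$:
> 1. While $m>m_0$ and $\hat\Delta_{t+1}(x_t-8m)-\hat\Delta_{t+1}(x_t+8m)>\gamma$, halve $m$.
> 2. If $m>m_0$, draw the price uniformly from $[\hat\Delta_{t+1}(x_t+m),\hat\Delta_{t+1}(x_t-m)]$. If $m=m_0$, the price is $\hat\Delta_{t+1}(x_t)$.
> 3. Sell iff $v_t$ exceeds the price.

PULSE runs in time polynomial in $n$ and $N$. The perturbation of $v_t$ can be moved into the price, so the seller only needs to observe whether each buyer purchases.

## 4 Main Result

**Theorem 1 (Regret Upper Bound for PULSE).** *If $N\ge c_0^2L$, then on every instance the regret of PULSE is*
$$O\!\left(\frac{L^3}{\sqrt N}+\frac{L\sqrt k}{N}\right).$$

The distributions may differ across buyers, have atoms, or be deterministic. Both terms are necessary.

**Theorem 2 (Regret Lower Bound).** *For all $k,N\ge1$ and $n\ge2k$, every learner has regret $\Omega(1/\sqrt N+\sqrt k/N)$ on some instance.*

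When $N<c_0^2L$ one can use the algorithm of Azar et al. (2014). With one sample per buyer it collects a $1-O(1/\sqrt k)$ fraction of the expected sum of the $k$ largest values, so its regret is $O(\sqrt k)=O(L\sqrt k/N)$. This covers the remaining sample sizes.

**Corollary 1.** *For $n\ge2k$ and every $N\ge1$, the minimax regret is $\tilde\Theta(1/\sqrt N+\sqrt k/N)$.*

### 4.1 Sketch of the Theoretical Analysis

This outline ignores logarithms.

**Regret Decomposition.** Evaluate the decision $a_t$ as if the inventory were $y$:
$$g_t(y)=a_t(\Delta_{t+1}(y)-v_t)_++(1-a_t)(v_t-\Delta_{t+1}(y))_+ .\tag{2}$$
The regret equals $\mathbb E\sum_tg_t(x_t)$. Only buyers whose values fall between our price and the optimal price contribute.

**Bounds in the Inventory Direction.** Proposition 1 shows that
$$\hat\Delta_t(x+D)\le\Delta_t(x)\le\hat\Delta_t(x-D)\qquad\text{for}\quad D\approx1+\sqrt{\Sigma_t(x)/N}.$$
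Its proof compares $\hat\Delta$ with all shifts of a dynamic program that carries a Bernstein-type bonus. A weighted sum of the squared violations is a supermartingale in reverse time.

**Variance and Curvature.** A total variance argument gives $d_t(x)\lesssim1/\sqrt{\Sigma_t(x)}$. Pricing inside a window of $D$ units costs about $D^2$ times the curvature *in total*, however many buyers arrive. The reason is that the losses are dominated by the increments of a second difference of $V_t$. When $\Sigma\ge N$, the cost is therefore
$$\underbrace{\Sigma/N}_{\text{squared width}}\times\underbrace{1/\sqrt\Sigma}_{\text{curvature}}\le\sqrt k/N.$$

**What removes the dependence on $k$?** When $\Sigma\le N$, a window of even one unit is too expensive. The sampling error now acts like a shift by a fraction $\rho=\sqrt{\Sigma/N}$ of a unit, which we make precise by summation by parts. Such a shift costs $\rho$ times the curvature, that is, $\sqrt{\Sigma/N}\times1/\sqrt\Sigma=1/\sqrt N$. The variance cancels.

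## 5 Inventory Dependence in Dominant Term

By Corollary 1, the number of samples per buyer needed for regret $\epsilon$ is
$$\tilde\Theta\big(1+1/\epsilon^2+\sqrt k/\epsilon\big).$$
Here $\epsilon$ is an error in the *total* payoff, which can be as large as $k$. For $\epsilon\le1/\sqrt k$, **learning to sell $k$ units takes no more samples than learning to sell one, up to logarithms**. A constant total error takes $\tilde\Theta(\sqrt k)$ samples.

In contrast, any estimate of the optimal value has worst-case error $\Omega(\sqrt{k/N})$ (Appendix A.2). With $N=k$ samples, PULSE is within $\tilde O(1/\sqrt k)$ of an optimum whose value cannot be determined to better than a constant.

## 6 Related Literature

- **Learning the optimal online policy.** The closest work is Jin et al. (2024). We extend their single-unit welfare bound to all $k$, at the price of logarithmic factors that they do not incur. Guo et al. (2021) treat general strongly monotone problems, for which linear dependence on $n$ is necessary. Related regret bounds under semi-bandit feedback are also polynomial in $n$ (Agarwal et al., 2024; Liu et al., 2025; Hu & Ghuge, 2026; Zhuo & Nagarajan, 2026).
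- **Competing with the prophet.** For known, identical distributions with finite support, the loss against the prophet is bounded (Arlotto & Gurvich, 2019; Vera & Banerjee, 2021). This fails for the arbitrary distributions considered here. Our decomposition (2) is the standard performance difference identity, and our comparison of two sellers on the same buyers resembles the couplings in that literature.
- **Variance-dependent reinforcement learning.** Like Zanette & Brunskill (2019), we use two-sided value bounds that adapt to an unknown variance. Our analysis also resembles theirs in using the law of total variance and in bounding the regret in terms of itself. Tabular bounds do not give our rate, since the problem has $nk$ time–inventory pairs.
- **Other techniques.** Bernstein-type shifts of a distribution function appear in Guo et al. (2019). Recursion (1) is a monotone scheme for a conservation law. Our comparison with all shifts is modeled on contraction arguments from that field (Kruzhkov, 1970; Bolley et al., 2005).

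## 7 Future Work and Conclusion

We have determined the sample complexity of $k$-unit online selection up to logarithmic factors. It remains open whether the factors of $\ln n$ can be removed, as they can for $k=1$. We also do not know whether the plain empirical policy is optimal when $N\ll k$, since our proof uses random prices in that regime. Several resources and purchase-only training data are natural next settings.

---

# Appendix

**Remark on constants.** Outside A.2 we assume $N\ge c_0^2L$, so $N$ exceeds any absolute constant we need. The auxiliary Lemmas 8–10 in D.5 do not depend on the other results.

## A Short Proofs Missing from the Main Text

### A.1 Normalization

**Lemma 1 (Normalization).** *The normalization adds at most $4n\tau$ to the regret. In the normalized model $\Sigma_1(k)\le k$, and $d_t(x)\ge\tau^2/4$ for all $t$ and all $|x|\le1/(2\tau)$.*

*Proof.* A feasible policy loses at most $2n\tau$ when its payoff is evaluated in the normalized model. Conversely, each sale after the $k$-th earns at most $1-\tau$ and costs at least $1-\tau$ at the end. So the normalized payoff of any policy exceeds the real payoff of its truncation by at most $2n\tau$.

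The optimal policy never sells at $x\le0$, because $\Delta_{t+1}(x)\ge1-\tau$ there. Hence $\Sigma_1(k)\le\mathbb E\sum_tq_t(x_t)\le k$.

With $\theta=\Delta_{t+1}(x)$, recursion (1) gives
$$d_t(x)=\int_0^{d_{t+1}(x-1)}\bar F_t(\theta+u)\,du+\int_0^{d_{t+1}(x)}F_t(\theta-u)\,du.\tag{3}$$
The density of $v_t$ is at most $1/\tau$. If both upper limits are at least some $d\le\tau^2/2$, then $d_t(x)\ge\int_0^d(1-2u/\tau)\,du\ge d(1-\tau/2)$. Initially $d_{n+1}\ge\tau^2/2$ on $[-1/\tau,1/\tau-1]$. Each step removes one index from this range, and $(1-\tau/2)^n\ge1/2$. ∎

### A.2 Lower Bound

*Proof of Theorem 2.* The first $k$ buyers have value $1/2$. The next $\ell\le k$ buyers are Bernoulli$(1/2\pm\eta)$ with a common unknown sign, where $\eta=1/(8\sqrt{\ell N})$. The rest have value $0$. The two laws of the samples have relative entropy at most $11\eta^2\ell N$. By Pinsker's inequality their total variation distance is below $0.3$.

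Let $y$ be the number of units left after the first $k$ buyers. It depends only on the samples and the learner's own randomness. Given $y$, the best expected payoff is
$$\frac k2+\sum_{j=1}^y\Big(\mathbb P(X_\pm\ge j)-\frac12\Big),\qquad X_\pm\sim\mathrm{Bin}(\ell,\tfrac12\pm\eta).$$

Take $\ell=1$. Then $y=0$ loses $\eta$ under $+$, and $y\ge1$ loses at least $\eta$ under $-$. The probabilities of these two errors sum to at least $0.7$, which gives $\Omega(1/\sqrt N)$.

For $k\ge2$ take $\ell=2\lfloor k/2\rfloor$. For $p\in[\frac12,\frac12+\eta]$, Stirling's formula gives
$$\frac{d}{dp}\mathbb P(\mathrm{Bin}(\ell,p)\ge\ell/2)=\frac{\ell}{2p}\,\mathbb P(\mathrm{Bin}(\ell,p)=\ell/2)\gtrsim\sqrt\ell .$$
So $\mathbb P(X_+\ge\ell/2)\ge\frac12+2c/\sqrt N$ for an absolute $c>0$. Every point mass of $X_+$ is $O(1/\sqrt\ell)$. Therefore $\mathbb P(X_+\ge\ell/2+u)\ge\frac12+c/\sqrt N$ for $u=\lfloor c'\sqrt{\ell/N}\rfloor$ and a small absolute $c'>0$.

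Thus $y\le\ell/2$ loses at least $cu/\sqrt N$ under $+$. By symmetry, $y\ge\ell/2$ loses as much under $-$. If $u\ge1$ this gives $\Omega(\sqrt k/N)$. If $u=0$ or $k=1$, then $\sqrt k/N\lesssim1/\sqrt N$ and the first bound suffices. ∎

If we drop the first $k$ buyers and take $\ell=k$, the two optimal values differ by $2k\eta=\frac14\sqrt{k/N}$. This proves the claim about value estimation in Section 5.

## B Failure Events and their Probabilities

### B.1 Comparison with a Bernstein Bonus

Fix an integer $\mu\ge2$ and put $\alpha=33/(N\mu)$. Let $\Delta^+$ solve (1), with the same terminal condition, when $\bar F_t$ is replaced by $\bar F_t+\alpha F_t\bar F_t$. This is the law obtained by replacing $v_t$, with probability $\alpha$, by the larger of two independent copies.

**Lemma 2 (Shift Potential).** *With probability at least $1-e^{-3L}$, for all $t,y,j$,*
$$\hat\Delta_t(y+j)\le\Delta^+_t(y)+\mu\,e^{3L/2-j/(2\mu)}.$$

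*Proof.* Define
$$\Phi_t=\sum_{x,y\in\mathbb Z}e^{(x-y)/\mu}\big(\hat\Delta_t(x)-\Delta_t^+(y)\big)_+^2 .$$
For $j\ge1$ we have $\sum_x(\Delta_{n+1}(x)-\Delta_{n+1}(x+j))=j$, so $\Phi_{n+1}\le\sum_{j\ge1}je^{-j/\mu}\le\mu^2$. We show that $\Phi_t$ is a supermartingale when the samples are revealed from buyer $n$ down to buyer $1$. Ville's inequality then gives $\max_t\Phi_t\le\mu^2e^{3L}$ with the stated probability, which implies the lemma.

Condition on the samples of the buyers after $t$, fix $x$, and let $v\sim F_t$. Write
$$a=\hat\Delta_{t+1}(x),\qquad Y=\operatorname{med}(a,v,\hat\Delta_{t+1}(x-1)),\qquad c_y=\Delta^+_{t+1}(y),\qquad Y_y=\operatorname{med}(c_y,v,c_{y-1}),$$
$$Z_y=(Y-Y_y)_+,\qquad \beta_y=\int_{c_y}^{c_{y-1}}F_t\bar F_t,\qquad w_y=e^{-y/\mu}.$$
Then $\hat\Delta_t(x)=\bar Y$, the mean of $N$ independent copies of $Y$, and $\Delta_t^+(y)=\mathbb EY_y+\alpha\beta_y$. It suffices to prove
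$$\sum_yw_y\,\mathbb E(\bar Y-\mathbb EY_y-\alpha\beta_y)_+^2\le\sum_yw_y\,\mathbb EZ_y^2.\tag{4}$$
Indeed, multiply (4) by $e^{x/\mu}$ and sum over $x$. The right side is then at most $\Phi_{t+1}$, by Lemma 8 applied to each shift $x-y$.

*Reduction to variances.* Let $W_y=(Y-c_y)_+$, with sample mean $\bar W_y$. We have $\bar Y-\mathbb EY_y\le\bar W_y+c_y-\mathbb EY_y$, and the right side has mean at most $\mathbb EZ_y$. Every bounded random variable satisfies $\mathbb EX_+^2\le(\mathbb EX)_+^2+\operatorname{Var}X$. Hence (4) follows from
$$\frac1N\sum_yw_y\operatorname{Var}W_y\le\sum_yw_ys_y,\qquad s_y:=\mathbb EZ_y^2-(\mathbb EZ_y-\alpha\beta_y)_+^2\ \ge\operatorname{Var}Z_y.\tag{5}$$
If $a=1$, then $Y$ is constant and (5) is trivial. Otherwise let $y_1$ be the least index with $c_{y_1}\le a$.

*Terms with $y\le y_1-2$.* Here $c_{y+1}>a$. If $v\ge c_y$ then $Y_{y+1}=c_y$. If $v<c_y$ then $Y\le Y_{y+1}\le c_y$. In both cases $Z_{y+1}=W_y$. As $e^{1/\mu}\le N$, the left term of index $y$ in (5) is at most the right term of index $y+1$.

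*Terms with $y\ge y_1-1$.* Let $\nu=\operatorname{Var}Y$. Since $\operatorname{Var}W_y\le\nu$, these left terms total at most $3\mu\nu w_{y_1}/N$. We pay for them with the unused right terms indexed by $I=\{y_1+1,\dots,y_1+\mu\}$.

For $y\in I$ we have $c_{y-1}\le a$, so $Z_y=Y-Y_y$. Moreover $c_{y-1}-\mathbb EY_y=\int_{c_y}^{c_{y-1}}F_t\ge\beta_y$, so
$$\mathbb EZ_y\ge(a-c_{y-1})+\beta_y\ge\sum_{y'\in I,\,y'<y}(c_{y'-1}-c_{y'})+\beta_y.$$
Let tildes denote evaluation at an independent copy of $v$. Then $\beta_y=\frac12\mathbb E|Y_y-\tilde Y_y|$, and
$$\operatorname{Cov}(Y_y,Y_{y'})=\tfrac12\mathbb E\big[(Y_y-\tilde Y_y)(Y_{y'}-\tilde Y_{y'})\big]\le\beta_y(c_{y'-1}-c_{y'}).$$
The last two displays give
$$s_y=\operatorname{Var}Z_y+\alpha\beta_y(2\mathbb EZ_y-\alpha\beta_y)\ge\operatorname{Var}Z_y+2\alpha\sum_{y'\in I,\,y'<y}\operatorname{Cov}(Y_y,Y_{y'}).$$
By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,
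$$\operatorname{Cov}(Y_y,Y_{y'})=\operatorname{Cov}(Y-Z_y,Y-Z_{y'})\ge\tfrac12\nu-\tfrac32(\operatorname{Var}Z_y+\operatorname{Var}Z_{y'}).$$
Since $3\alpha\mu\le1$, summing gives $\sum_{y\in I}s_y\ge\alpha\mu(\mu-1)\nu/2\ge\alpha\mu^2\nu/4$. On $I$ we have $w_y\ge w_{y_1}/e$. Therefore
$$\sum_{y\in I}w_ys_y\ge\frac{33}{4e}\cdot\frac{\mu\nu w_{y_1}}N\ge\frac{3\mu\nu w_{y_1}}N,$$
which proves (5). ∎

### B.2 Accumulated Sampling Error

Let $\hat{\mathbb E}$ denote the empirical mean, and define
$$\zeta_t(x)=(\hat{\mathbb E}-\mathbb E)(v_t-\hat\Delta_{t+1}(x))_+,\qquad\hat C_t(y)=[\hat\Delta_{t+1}(y),\hat\Delta_{t+1}(y-1)].$$
The difference $\zeta_t(y)-\zeta_t(y-1)$ is the sampling error in the mean of $v_t$ clipped to $\hat C_t(y)$.

Put $M=3m_0\le N$ and abbreviate $h_t=h_t^M$. Let $\xi_t(y)=\zeta_t(y)-\zeta_t(y-1)$ if $\hat C_t(y)$ has length at most $h_t(y)$, and let $\xi_t(y)=0$ otherwise.

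Let $r_t(y)$ be the average of $\bar F_t$ over $[\Delta_{t+1}(y+M),\Delta_{t+1}(y-M)]$, or its value there if this interval is a point. Define
$$(P_tf)(y)=(1-r_t(y))f(y)+r_t(y-1)f(y-1).$$
The matrix $P_t$ is deterministic and nonnegative, with column sums one. Taking expectations in Lemma 8 gives $h_t=P_th_{t+1}$.

**Lemma 3 (Error Decomposition).** *Fix $0<\lambda\le N$. There are sample-dependent, finitely supported sequences $b_t,\iota_t$ with $b_{n+1}=0$ such that*
$$\xi_t=b_t-P_tb_{t+1}+\iota_t,\qquad|\iota_t(y)|\le\kappa_t(y):=\frac\lambda N\int_{\hat C_t(y)}F_t\bar F_t .$$
*With probability at least $1-e^{-3L}$ they satisfy $|b_t(y)|\le10Lh_t(y)/\lambda$ for all $t$ and all central $y$.*

*Proof.* Let $f=P_tb_{t+1}$ and $b_t=\operatorname{sign}(f+\xi_t)(|f+\xi_t|-\kappa_t)_+$. This gives the decomposition. By induction, $b_t$ vanishes wherever $h_t$ does. Consider
$$\Gamma_t=\sum_{y:\,h_t(y)>0}h_t(y)\,e^{\lambda|b_t(y)|/h_t(y)}.$$

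Condition on the samples of the buyers after $t$. A value clipped to an interval $C$ has variance at most $|C|\int_CF_t\bar F_t$, by the covariance computation in B.1. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{\pm\lambda\xi_t/h_t}\le e^{\lambda\kappa_t/h_t}$ at each $y$. Hence
$$\mathbb Ee^{\lambda|b_t|/h_t}\le1+e^{\lambda f/h_t}+e^{-\lambda f/h_t}\le2+e^{\lambda|f|/h_t}.$$

The map $(b,h)\mapsto he^{\lambda|b|/h}$ is convex and positively homogeneous. Since $P_t$ has column sums one, $\sum_yh_te^{\lambda|f|/h_t}\le\Gamma_{t+1}$. Also $\sum_yh_t(y)=2M$. It follows that $\mathbb E\Gamma_t\le2M+4Mn$.

By Markov's inequality, $\sum_{t\le n}\Gamma_t\le6Mn^2e^{3L}\le e^{5L}$ with probability at least $1-e^{-3L}$. Lemma 1 gives $h_t(y)\ge e^{-5L}$ for central $y$, and the claim follows. ∎

## C The Shifted Estimates Bracket the Marginal Value

We first bound how far the bonus moves the true marginal values.

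**Lemma 4 (Effect of the Bonus).** *For all $t,y$ and all $j\in\mathbb Z$,*
$$\Delta_t^+(y+j)\le\Delta_t(y)+u_t(y,j),\qquad u_t(y,j):=2^{-j}e^{4\alpha\Sigma_t(y-1)}.$$

*Proof.* At $t=n+1$ this holds by monotonicity if $j\ge0$, and trivially if $j<0$. Assume it at $t+1$, and write
$$\theta_0=\Delta_{t+1}(y),\quad\theta_1=\Delta_{t+1}(y-1),\quad q=q_t(y-1),\quad u=u_{t+1}(y,j),\quad u'=u_{t+1}(y-1,j).$$
The inductive hypothesis gives
$$A_0:=\Delta^+_{t+1}(y+j)\le\theta_0+u,\qquad A_1:=\Delta^+_{t+1}(y+j-1)\le\min\{\theta_1+u',\,\theta_0+2u\}.$$
Draw $v,v'$ independently from $F_t$. Let $v^+=\max(v,v')$ with probability $\alpha$, and $v^+=v$ otherwise. We must bound the mean of
$$H=\operatorname{med}(A_0,v^+,A_1)-\operatorname{med}(\theta_0,v,\theta_1).$$
If $v>\theta_1$, then $H\le u'$. If $v\le\theta_1$, then:

- $H\le2u$ always;
- $H\le u$ when $v^+\le\theta_0+u$;
- $H\le0$ when $v^+=v>\theta_0+u$.

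In particular, when $v\le\theta_1$, the event $H>u$ requires that the maximum was taken and that $v'>\theta_0+u$. Let $p=\mathbb P(\theta_0+u<v\le\theta_1)$. Then $\mathbb P(v'>\theta_0+u)\le q+p$. Since $\alpha\le1/2$,
$$\mathbb EH\le qu'+u\big[(1-\alpha)(1-q-p)+\alpha(1-q)(1+q+p)\big]\le qu'+(1-q)u+\alpha q(1-q)u.$$
Lemma 9(a) gives $u\le2u'$. So the right side is at most $e^{2\alpha q(1-q)}(qu'+(1-q)u)$. By Lemma 9(b) with $\eta=4\alpha$, this is at most $u_t(y,j)$. ∎

**Proposition 1 (Inventory Bracket).** *There is an absolute constant $C_1$, not depending on $c_0$, such that the following holds with probability at least $1-e^{-2L}$. For all $t$, all central $y$ and all integers $D\ge C_1\big(L+\sqrt{L\Sigma_t(y)/N}\big)$,*
$$\hat\Delta_t(y+D)\le\Delta_t(y)\le\hat\Delta_t(y-D).$$

*Proof.* Apply Lemma 2 to each power of two $\mu\in[2,2n]$. There are at most $2L$ of them. Given $t$ and $y$, let $\Sigma=\Sigma_t(y)\le n$ and choose the least such $\mu\ge\sqrt{\Sigma/(NL)}$. Put $j_1=\lceil16\mu L\rceil$ and $j_2=\lceil8L+6\alpha\Sigma\rceil$. Both are $O(L+\sqrt{L\Sigma/N})$. Lemmas 2 and 4, followed by Lemma 1, give
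$$\hat\Delta_t(y+1+j_1+j_2)\le\Delta_t(y+1)+2e^{-5L}\le\Delta_t(y).$$

For the other inequality, reflect the problem. Put $v_t'=1-v_t$ and $\Delta'_t(x)=1-\Delta_t(n+2-t-x)$, and do the same for $\hat\Delta$. These sequences satisfy (1) for the values $v'_t$, with remaining variance $\Sigma'_t(x)=\Sigma_t(n+1-t-x)$. Lemmas 2 and 4 use only that the terminal sequence decreases from $1$ to $0$ over finitely many indices, so they apply. Reflecting back and using Lemmas 9(a) and 1 gives the claim. The total failure probability is at most $4Le^{-3L}\le e^{-2L}$. ∎

## D Regret Analysis

We condition on samples for which Proposition 1 holds, and for which Lemma 3 holds for the $O(L)$ deterministic values of $\lambda$ used in D.4. The complement is the *failure event*, and it has probability $O(e^{-2L})$. Below, $\mathbb E_t$ also conditions on everything before buyer $t$. Since $m_1\le n+N$, all indices used are central.

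*Stage $m$* consists of the buyers priced while the window equals $m$. It is an interval $[T,T')$ between stopping times, possibly empty. Its *shadow* starts from $x_T^*=x_T$ and follows the optimal policy on the same buyers. Stars mark the shadow's quantities. The stage is

- *well started* if $\Sigma_T(x_T)\le B(m)$;
- *regular* if $\Sigma_t(x_t^*)\le B(m)+20L$ for all $T\le t\le T'$.

By Lemma 9(b) with $\eta=1/2$ and Ville's inequality, a well started stage is regular except with probability $e^{-10L}$.

We make pathwise estimates on the regular event. On every path, the quantities being estimated are $O(n+m)$ in absolute value. Irregular paths therefore add $O(e^{-8L})$ to each expectation. This happens $O(L)$ times in total, and we omit these terms from the displays.

For an integer $J\ge1$ we write $G_t^J=g_t(x_t-J)+g_t(x_t+J)$, with $g_t$ as in (2).

### D.1 Main Result

*Proof of Theorem 1.* By Lemma 10 the regret is $\mathbb E\sum_tg_t(x_t)$, and this sum never exceeds $n$. The first stage is well started by Lemma 1. By Lemma 5, each regular stage leaves the next one well started. There are $O(L)$ stages. So the failure event, the stages that are not well started, and the normalization together contribute $O(1/N)$.

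Stages with $m>m_0$ exist only if $m_1>m_0$, and then $m_1\le2\sqrt{c_0Lk/N}$. By Lemma 6 they contribute at most $8m_1\gamma\lesssim L\sqrt k/N$. By Lemma 7 the last stage contributes $O(L^3/\sqrt N)$. ∎

### D.2 The Window Remains Valid

**Lemma 5 (Tracking).** *In a regular stage $m$ we have $|x_t-x_t^*|\le2m$ for $T\le t\le T'$. For such $t\le n$ and all $|y-x_t|\le9m$,*
$$\hat\Delta_{t+1}(y+m)\le\Delta_{t+1}(y)\le\hat\Delta_{t+1}(y-m).\tag{6}$$
*If the stage ends by halving the window, the next stage is well started.*

*Proof.* Note that $B(m)\ge Nm$. Suppose $|x_t-x_t^*|\le2m$. Lemma 9(a) gives $\Sigma_{t+1}(y)\le B(m)+20L+11m+2\le2B(m)$. The width required by Proposition 1 is then at most $C_1m(1/c_0+\sqrt{2/c_0})\le m$. This proves (6).

By (6), the price lies in $[\Delta_{t+1}(x_t+2m),\Delta_{t+1}(x_t-2m)]$. If $x_t-x_t^*=2m$, PULSE therefore sells whenever the shadow does. If $x_t-x_t^*=-2m$, the shadow sells whenever PULSE does. The distance changes by at most one per step, so the bound persists.

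If the window is halved at time $t$, then (6) gives $h^{9m}_{t+1}(x_t)>\gamma$. So some $y$ with $|y-x_t|\le9m$ has $d_{t+1}(y)>\gamma/(18m)$. By Lemma 9(c) and (a), for large $c_0$,
$$\Sigma_t(x_t)\le\frac{2592\,Nm^2}{c_0^2L}+9m+2\le B(m/2).\qquad∎$$

### D.3 Stages with Random Prices

**Lemma 6 (Wide Stage).** *A well started stage $m>m_0$ has $\mathbb E_T\sum_{T\le t<T'}g_t(x_t)\le4m\gamma$.*

*Proof.* Let $[l,u]$ be the interval from which the price is drawn. By Lemma 5,
$$\Delta_{t+1}(x_t^*+4m)\le l\le\Delta_{t+1}(x_t)\le u\le\Delta_{t+1}(x_t^*-4m).$$
If $v_t\notin(l,u)$, then $g_t(x_t)=0$ almost surely. Otherwise PULSE sells with probability $(v_t-l)/(u-l)$. Whichever side of $\Delta_{t+1}(x_t)$ the value lies on, the mean of $g_t(x_t)$ over the price is at most
$$\frac{(v_t-l)(u-v_t)}{u-l}\le\min\{v_t-l,\,u-v_t\}\le G_t^{*4m}.$$
For the last step, $g_t^*(x_t^*-4m)\ge u-v_t$ if the shadow sells, and $g_t^*(x_t^*+4m)\ge v_t-l$ if it does not.

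The shadow has no regret of its own. By Lemma 10, the stage therefore costs at most $4m\,\mathbb E_T[h_{T'}^{4m}(x_{T'}^*)\mathbb 1\{T'>T\}]$.

If $T'>T$, buyer $t=T'-1$ passed the test in step 1, and $|x_{T'}^*-x_t|\le2m+1\le3m$. Then (6) gives
$$h_{T'}^{4m}(x_{T'}^*)\le h_{t+1}^{7m}(x_t)\le\hat\Delta_{t+1}(x_t-8m)-\hat\Delta_{t+1}(x_t+8m)\le\gamma.\qquad∎$$

### D.4 The Stage with Empirical Prices

**Lemma 7 (Last Stage).** *If stage $m_0$ is well started, then $\mathcal R:=\mathbb E_T\sum_{t\ge T}g_t(x_t)\lesssim L^3/\sqrt N$.*

*Proof.* For any decision rule,
$$\mathbb E_t[a_tv_t+\hat V_{t+1}(x_{t+1})]\le\hat V_t(x_t)-\zeta_t(x_t),$$
with equality for PULSE in this stage. We telescope this along both trajectories and use $\hat V_{n+1}=V_{n+1}$. Since $\mathcal R$ is the difference of their expected payoffs,
$$\mathcal R\le\mathbb E_T\sum_{t\ge T}\big[\zeta_t(x_t)-\zeta_t(x_t^*)\big].\tag{7}$$

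*Splitting by variance.* Recall that $M=3m_0$. Consider the levels $z=2^iM^2$, descending from the least one that is at least $B(m_0)$ down to $M^2$. There are $O(L)$ levels, and all are $O(NL)$.

Split the stage into consecutive blocks, one per level. Block $z>M^2$ ends at the first $t$ with $\Sigma_t(x_t^*)\le z/2$, and block $M^2$ ends at $n+1$. Write $\sum^{(z)}$ for a sum over the times in block $z$, and $\mathcal R_z$ for that block's share of $\mathcal R$. Set
$$\omega=23M/\sqrt z,\qquad\rho=\min\{1/4,\sqrt{z/N}\},\qquad\lambda=10L/\rho\le N.$$

Block $z$ starts with $\Sigma_t(x_t^*)\le z$, so $\mathbb E_T\sum^{(z)}\sigma_t^2(x_t^*)\le z$. At every time in a nonempty block, including its end time,
$$h_t^{2M}(x_t^*)\le\omega.\tag{8}$$
This is trivial for $z=M^2$. For larger $z$, Lemma 9(a) gives $\Sigma_t(y)\ge z/2-2M-3\ge z/4$ whenever $|y-x_t^*|\le2M$. Then Lemma 9(c) gives $d_t(y)\le\sqrt{32/z}$, and (8) follows.

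*Summation by parts.* Take $b,\iota$ from Lemma 3, so that $|b_t|\le\rho h_t$. Call $y$ *intermediate* if $\min(x_t,x_t^*)<y\le\max(x_t,x_t^*)$. Recursion (1) gives $\Delta_{t+1}(x)\le\Delta_t(x)\le\Delta_{t+1}(x-1)$. Together with (6), this shows that for intermediate $y$
$$\hat C_t(y)\subseteq[\Delta_t(y+M),\Delta_t(y-M)].$$
So $\xi_t(y)$ is not truncated there, and
$$\zeta_t(x_t)-\zeta_t(x_t^*)=\sum_{y\le x_t}\xi_t(y)-\sum_{y\le x_t^*}\xi_t(y).$$

Let $S_t(x)=\sum_{y\le x}b_t(y)$. The definition of $P_t$ gives $\sum_{y\le x}(P_tb_{t+1})(y)=S_{t+1}(x)-r_t(x)b_{t+1}(x)$. Hence, along either trajectory,
$$\sum_{y\le x_t}\xi_t(y)=\underbrace{S_t(x_t)-\mathbb E_tS_{t+1}(x_{t+1})}_{\text{Boundary}}+\underbrace{(r_t(x_t)-\mathbb E_ta_t)\,b_{t+1}(x_t)}_{\text{Mismatch}}+\underbrace{\sum_{y\le x_t}\iota_t(y)}_{\text{Variance}}.$$
We subtract the two identities, sum over block $z$, and bound the three terms.

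*Bounding the boundary term.* It telescopes to the values of $S_t(x_t)-S_t(x_t^*)$ at the two ends of the block. Each is a sum of at most $M$ terms $b_t(y)$, and $|b_t(y)|\le\rho\omega$ by (8). The total is at most $2M\rho\omega$.

*Bounding the mismatch term.* Let $l=\Delta_{t+1}(x_t+M)$ and $u=\Delta_{t+1}(x_t-M)$. Then
$$|r_t(x_t)-\mathbb E_ta_t|\,h_{t+1}(x_t)=\big|\mathbb E_t[\operatorname{med}(l,v_t,u)-l-a_t(u-l)]\big|\le\mathbb E_t[a_t(u-v_t)_++(1-a_t)(v_t-l)_+]\le\mathbb E_tG_t^M.$$
By Lemma 10 and (8), the two trajectories together contribute at most $\rho(2M\omega+2\mathcal R_z)$.

*Bounding the variance term.* Only intermediate $y$ remain. Their intervals $\hat C_t(y)$ have disjoint interiors. By Lemma 5 they lie in $I_t=[\Delta_{t+1}(x_t^*+M),\Delta_{t+1}(x_t^*-M)]$. Now $F_t\bar F_t\le\sigma_t^2(x_t^*)+|\bar F_t-q_t(x_t^*)|$, and Fubini's theorem gives $\int_{I_t}|\bar F_t-q_t(x_t^*)|=\mathbb E_tG_t^{*M}$. By (8) at time $t+1$, the length of $I_t$ is at most $\omega$. Using Lemma 10 again, the contribution is at most
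$$\frac\lambda N(\omega z+M\omega)\le\frac{20L\omega z}{\rho N}.$$

*Concluding the proof.* Since $\rho\le1/4$, block $z$ contributes to the right side of (7) at most
$$\frac{\mathcal R_z}2+4M\rho\omega+\frac{20L\omega z}{\rho N}\le\frac{\mathcal R_z}2+O\!\left(\frac{L^2}{\sqrt N}+\frac{L^2\sqrt z}{N}\right).$$
Summing over the levels gives $\mathcal R\le\mathcal R/2+O(L^3/\sqrt N)$. ∎

### D.5 Auxiliary Lemmas

**Lemma 8 (Contraction).** *For a nonincreasing sequence $f$ let $(T_vf)(x)=\operatorname{med}(f(x),v,f(x-1))$. If $f,f'$ are nonincreasing and $e=f-f'$, then*
$$(T_vf-T_vf')(x)=(1-p(x))e(x)+p(x-1)e(x-1),\qquad p(x)=\int_0^1\mathbb 1\{v>f'(x)+ue(x)\}\,du.$$
*Consequently $\sum_x(T_vf-T_vf')_+^2(x)\le\sum_xe_+^2(x)$.*

*Proof.* We have $(T_vf)(x)=f(x)-\min(f(x),v)+\min(f(x-1),v)$, and $\min(f,v)-\min(f',v)=pe$. This gives the identity. Since $p$ is nondecreasing in $x$, the two coefficients sum to at most one. Apply Jensen's inequality to $u\mapsto u_+^2$, which vanishes at zero, and sum over $x$. ∎

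**Lemma 9 (Variance and Curvature).** *Along the optimal policy:*

*(a) $|\Sigma_t(x)-\Sigma_t(x-1)|\le1$ and $|\Sigma_t(x)-\Sigma_{t+1}(x)|\le2$.*

*(b) For $0<\eta\le1/2$, $\ \mathbb E_te^{\eta\Sigma_{t+1}(x_{t+1})}\le e^{\eta\Sigma_t(x_t)-\eta\sigma_t^2(x_t)/2}$.*

*(c) $\Sigma_t(x)\,d_t(x)^2\le8$.*

*Proof.* (a) Let $\nabla f(x)=f(x)-f(x-1)$. By definition, $\Sigma_t=\sigma_t^2+\Sigma_{t+1}-q_t\nabla\Sigma_{t+1}$. Hence
$$\nabla\Sigma_t(x)=\nabla\sigma_t^2(x)+(1-q_t(x))\nabla\Sigma_{t+1}(x)+q_t(x-1)\nabla\Sigma_{t+1}(x-1).$$
Since $|\nabla\sigma_t^2(x)|\le q_t(x)-q_t(x-1)$, backward induction gives the first bound. The second follows from the recursion for $\Sigma_t$.

(b) Given $x_t$, the variable $\Sigma_{t+1}(x_{t+1})$ has mean $\Sigma_t(x_t)-\sigma_t^2(x_t)$. By (a), its range is at most one and its variance is at most $\sigma_t^2(x_t)$. Now use $e^u\le1+u+u^2$ for $|u|\le1$.

(c) Start from $x_t=x$. With $q=q_s(y)$, recursion (1) gives
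$$\Delta_s(y)\le\Delta_{s+1}(y)+q\,d_{s+1}(y-1),\qquad\Delta_s(y+1)\ge\Delta_{s+1}(y)-(1-q)\,d_{s+1}(y).$$
So $\Delta_s(x_s)$ and $1-\Delta_s(x_s+1)$ are submartingales with values in $[0,1]$. It follows that $d_s(x_s)$ is a submartingale too.

The conditional variances of the first two are $\sigma_s^2(x_s)d_{s+1}(x_s-1)^2$ and $\sigma_s^2(x_s)d_{s+1}(x_s)^2$. For a submartingale in $[0,1]$, the expected sum of conditional variances is at most one. By (3), $d_s(y)\le\max\{d_{s+1}(y-1),d_{s+1}(y)\}$. Therefore
$$\mathbb E\sum_{s\ge t}\sigma_s^2(x_s)\,d_s(x_s)^2\le2.$$

Assume $\Sigma:=\Sigma_t(x)>0$, and let $A=\sum_{s\ge t}\sigma_s^2(x_s)$. The variance bound in (b), applied to the Doob martingale of $A$, gives $\operatorname{Var}A\le\Sigma$. By Chebyshev's inequality, $\mathbb P(A\le\Sigma/2)\le4/\Sigma$.

Let $T_u$ be the first $s$ with $\sum_{i=t}^s\sigma_i^2(x_i)>u$, or $n+1$ if there is none. This is a stopping time, so $d_t(x)^2\le\mathbb E\,d_{T_u}(x_{T_u})^2$. Integrating over $u\in[0,\Sigma/2]$ yields
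$$\frac\Sigma2\,d_t(x)^2\le\mathbb E\sum_{s\ge t}\sigma_s^2(x_s)\,d_s(x_s)^2+\frac\Sigma2\,\mathbb P(A\le\Sigma/2)\le4.\qquad∎$$

**Lemma 10 (Shifted Copies).** *The regret of any policy from time $T$ onward is $\mathbb E_T\sum_{t\ge T}g_t(x_t)$. For stopping times $T\le T'$ and any integer $J\ge1$,*
$$\mathbb E_T\sum_{T\le t<T'}G_t^J\le J\,\mathbb E_T\big[h_{T'}^J(x_{T'})\mathbb 1\{T'>T\}\big]+2\,\mathbb E_T\sum_{T\le t<T'}g_t(x_t).$$

*Proof.* By (1) and (2), for every integer $j$,
$$V_t(x_t+j)-\mathbb E_t[a_tv_t+V_{t+1}(x_{t+1}+j)]=\mathbb E_tg_t(x_t+j).$$
Telescoping with $j=0$ gives the first claim.

Let $\Psi_t=2V_t(x_t)-V_t(x_t+J)-V_t(x_t-J)$. By concavity, $0\le\Psi_t\le Jh_t^J(x_t)$. When the identities for $j=0$ and $j=\pm J$ are combined, the payoffs $a_tv_t$ cancel and leave
$$\mathbb E_t\Psi_{t+1}-\Psi_t=\mathbb E_t[G_t^J-2g_t(x_t)].$$
Summing from $T$ to $T'-1$ completes the proof. ∎
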